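# Efficiency rents of hydroelectric cascades under uncertainty: conditions for a unique value of water

Claude

*Autonomous unpublished manuscript*

## Abstract

Horsley and Wrobel showed that the operating profit of a single hydro plant is differentiable in its capacities and its inflow when the future is known, the electricity price is continuous, and the inflow stays strictly between zero and the turbine capacity. Their theorem is extended to random, non-Markovian inflows and prices, and to acyclic systems of constant-head reservoirs with positive local inflows and adequate outlets. Under a regularity condition on the times at which cumulative net inflows pass given levels, the greatest gap between two optimal water prices is shown to be a submartingale. When profit is an expected present value, it follows that the water price is unique and that the profit is Gateaux differentiable. For the expected profit per cycle the same follows if the system is flood-prone, or if it has one reservoir and no degenerate threshold rule is feasible. The unit reservoir rent is the expected upward drift of the water price. The regularity condition is automatic for a single plant whose price and inflow paths meet the original assumptions. It also holds for every system with nondegenerate Brownian-like noise in its inflows, provided that price jumps and news are either scheduled or unforeseeable. In that case the prices may be discontinuous and the inflows may exceed the turbine capacities.

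**Keywords:** Storage hydro, cascade, stochastic inflow, marginal values, linear programming, martingales.

*AMS Mathematics Subject Classification*: Primary 90B05. Secondary 90C15, 90C31, 93E20.

*Journal of Economic Literature Classification*: C61, D24, L94.

## 1 Introduction

An investor in a hydro scheme needs to know what an extra unit of reservoir, of turbine or of river flow would earn. Koopmans [10] made these efficiency rents the centre of the subject. They are the shadow prices of a capacity-constrained programme, and such prices are often indeterminate. When they are, the profit has a kink, and the values of separate investments cannot be added up.

Horsley and Wrobel [8, Theorem 9] proved that the rents of a price-taking plant are definite in continuous time. They deal with one reservoir and a cycle known in advance. The electricity price is continuous, and the inflow is bounded away from zero and from the turbine capacity. They also show that a price jump or a flood can make the value of water indeterminate [8, Sections 3 and 10]. Stochastic inflow is left as an open problem [8, Section 11].

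This paper treats that problem for a whole river system. Its main result, Theorem 3, contains the theorem of [8] and goes beyond it in three ways. Throughout, heads are constant, water moves only downstream and without delay, local inflows are bounded away from zero, and each reservoir's outlets can more than pass whatever may reach it.

(i) For a single plant with a continuous price and an inflow strictly within the turbine's range, the rents are definite whatever the probability law and the information structure (Corollary 4).

(ii) For any cascade, the rents imputed from the expected present value of profit are definite under one condition on the data, called (R). For the expected profit per cycle the same holds under (R) and a further condition. With one reservoir, that further condition is also necessary.

(iii) Condition (R) holds if the inflows carry nondegenerate noise and if price jumps and news are either scheduled or unforeseeable (Proposition 5). So hourly step prices and floods, which have to be excluded under certainty, are admissible with noisy inflows (Corollary 6).

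The closest stochastic result known to us is that of Bender and Dokuchaev [3, Theorem 1.1]. They consider a swing option, which is a single stock without inflow, with a payoff that is left-continuous in expectation. They prove that its value is continuously differentiable in the remaining volume, over the range in which that volume is scarce. Their proof, like ours, uses the predictability of the time at which a constraint is reached. Their theorem does not deal with replenishment, capacity rents or several stocks, and it is not a special case of ours, since our inflows are positive. Continuous-time models with two reservoirs or with random inflow have been studied through Hamilton-Jacobi-Bellman equations [1], [14]. In discrete time, duality for a system of dams is developed in [5], and capacity sensitivities are computed in [7]. That a continuously distributed right-hand side smooths an expected value function is classical in stochastic linear programming [9]. Point (iii) is in the same spirit, but in continuous time the operator reacts to the noise as it arrives, and the stock itself has no diffusion term.

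Some of our tools are borrowed. Semimartingales as dual variables go back to Bismut [4]; see also [13]. Cuts in continuous-time networks with storage are used in [2]. Our comparison of the flows just before and just after a jump of the water price extends the argument of [8, Lemma 8] from one reservoir to a group of them. The main new step is Lemma 2, a maximum principle for the difference of two dual solutions. It replaces the explicit formula for the water price on which [8] relies.

Section 2 sets out the model and Section 3 gives the heuristics. Section 4 contains the operation and valuation programmes, and Section 5 introduces Condition (R). The rents are determined in Section 6, and noisy inflows are treated in Section 7. Proofs are in the Appendix.

## 2 Cascade technology and information

The reservoirs are numbered $1,\dots,n$, and $0$ stands for the sea. There is a finite set of *conduits*. A conduit $a$ leads from a reservoir $\mathrm{up}(a)$ to a node $\mathrm{dn}(a)<\mathrm{up}(a)$, and parallel conduits are allowed. The conduits entering and leaving $i$ form the sets $\mathrm{In}(i)$ and $\mathrm{Out}(i)$.

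Conduit $a$ has a capacity $k_a$, carries a flow $y_a(t)$, and earns $p_a(t)$ per unit of water. For a turbine, $p_a$ is the electricity price times a constant conversion factor. For a spillway it is zero. No sign is imposed on the prices. Reservoir $i$ has a capacity $K_i$, a stock $s_i(t)$ and a bounded local inflow $e_i(t)$. The water balance is

$$\dot s=e+Ny,\qquad (Ny)_i:=\sum_{a\in \mathrm{In}(i)}y_a-\sum_{a\in\mathrm{Out}(i)}y_a. \tag{1}$$

Information is a complete, right-continuous filtration $(\mathcal F_t)$ on a probability space $(\Omega,\mathcal F,P)$. All processes are progressively measurable, and "a.e." refers to $dt\otimes P$ or, along a path, to $dt$. Prices and martingales are càdlàg, i.e., right-continuous with left limits. A *trajectory* is a bounded process whose paths are Lipschitz with a nonrandom constant.

Two horizons are treated together.

**The open horizon.** Time runs over $[0,\infty)$, and $I:=(0,\infty)$. The initial stocks $x_i\in(0,K_i)$ are given numbers. Prices are present values, and

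$$|p_a|\le w\ \text{ for all } a,\qquad E\int_I w\,dt<\infty \tag{2}$$

for some strictly positive càdlàg supermartingale $w$ of class (D). (This means that its values at finite stopping times are uniformly integrable.) Note that $Ew(t)\to0$. Such a $w$ exists if, for some $\gamma>0$, the variable $\xi=\sup_{a,t}\exp(\gamma t)|p_a(t)|$ is integrable: take $w(t)=\exp(-\gamma t)E[1+\xi\mid\mathcal F_t]$. A finite horizon is the case of prices that vanish after some date.

**The cyclic horizon.** Time runs over $\mathbb R$, and $I:=(0,T]$. There is an invertible, measure-preserving, ergodic map $\theta$ of $\Omega$ with $\mathcal F_{t+T}=\theta^{-1}\mathcal F_t$. Prices, inflows, flows, trajectories and shadow prices are all required to be *cyclic*, i.e., to satisfy $X(t+T)=X(t)\circ\theta$. Prices are bounded, and $w$ in (2) is a positive constant. Martingale properties refer to every half-line $[r,\infty)$. No initial stock is given. To unify the formulae, $x_i$ denotes any number in $(0,K_i)$, and nothing depends on its choice. When $\Omega$ is one point, "cyclic" means $T$-periodic, as in [8].

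For either horizon, write

$$\langle X\rangle:=E\int_I X(t)\,dt .$$

It is assumed throughout that all the capacities are positive and that, for each $i$,

$$\operatorname{EssInf}e_i>0,\qquad \operatorname{EssSup}e_i+\sum_{a\in\mathrm{In}(i)}k_a<\sum_{a\in\mathrm{Out}(i)}k_a. \tag{3}$$

With one reservoir and one conduit, this is Condition (20) of [8]. In general the last sum includes the spillways, so the inflow may exceed the turbine capacity. The admissible resource bundles $q=(K,k,x,e)$ form an open set, with $e$ in the space $L^\infty$ of bounded processes.

## 3 Heuristics for valuation of water under uncertainty

While a reservoir is neither full nor empty, a little water can be used earlier or later at will. Its shadow price must then be a martingale. The price can be expected to rise only when the reservoir is full, and to fall only when it is empty. An extra unit of reservoir earns these expected rises. Its rent is therefore the upward drift of the water price, and not the upward variation of its path, which may be infinite.

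Suppose there are two optimal systems of water prices, and consider the group of reservoirs at which the first exceeds the second by the most. A conduit that links the group to the outside has different profit margins in the two systems. At least one margin is nonzero, so the conduit is either shut or fully open. The group's total stock thus follows a path over which the operator has locally no choice.

If that path crosses levels cleanly, it is only at isolated moments that every member of the group is full or empty. At any other time the price gap of some member is a martingale, so the greatest gap cannot drift down. It remains to exclude a foreseeable drop at the isolated moments, and this is what Condition (R) does. A nonnegative gap that never drifts down, and has no present value in the distant future, must be zero.

## 4 The linear programme of operation and its dual

A *plan* consists of a process $y$ and a trajectory $s$ such that

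$$0\le y\le k,\qquad 0\le s\le K,\qquad\text{and } s(0)=x \text{ if the horizon is open.} \tag{4}$$

It is *feasible* if it also meets (1). The operation programme is:

$$\text{maximize }\langle p\cdot y\rangle\text{ over all feasible plans.} \tag{5}$$

Its value, the operating profit $\Pi(q)$, is concave in $q$.

**Definition** A *value process* is a càdlàg process $\varphi$, with $\varphi/w$ bounded, that has a decomposition

$$d\varphi=dM+d\kappa-d\nu. \tag{6}$$

Here $M$ is a martingale, and $\kappa,\nu$ are mutually singular, nonnegative, predictable random measures for which

$$\operatorname{Var}^+(\varphi):=E\kappa(I),\qquad \operatorname{Var}^-(\varphi):=E\nu(I)$$

are finite. A *water price* is a vector $\psi=(\psi_1,\dots,\psi_n)$ of value processes, with $\psi_0:=0$. Its measures are denoted by $\kappa_i,\nu_i$.

The decomposition is unique, so $\kappa$ and $\nu$ are cyclic when $\varphi$ is. For the open horizon, $\operatorname{Var}^-(\varphi)-\operatorname{Var}^+(\varphi)=E\varphi(0)$. For the cyclic horizon the two variations are equal, and under certainty they are the cyclic positive variation of [8].

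The *margin* of conduit $a$ is

$$\pi_a:=p_a-\psi_{\mathrm{up}(a)}+\psi_{\mathrm{dn}(a)}. \tag{7}$$

The dual programme is to minimize, over all water prices, the value of the resources:

$$J(\psi;q):=\sum_i\Big[(K_i-x_i)\operatorname{Var}^+(\psi_i)+x_i\operatorname{Var}^-(\psi_i)\Big]+\sum_ak_a\langle\pi_a^+\rangle+\langle\psi\cdot e\rangle. \tag{8}$$

This expression is linear in $q$.

**Proposition 1 (Solubility and optimality conditions)** *Assume (3). For either horizon:*

1. *Both programmes have solutions, and their values are equal. Some dual solution has $|\psi_i|\le2^nw$ for all $i$.*

2. *A feasible plan $(y,s)$ and a water price $\psi$ are both optimal if and only if:*

   (a) *$y_a=k_a$ a.e. on $\{\pi_a>0\}$ and $y_a=0$ a.e. on $\{\pi_a<0\}$, for every $a$;*

   (b) *almost surely (a.s.), $\kappa_i$ is carried by $\{s_i=K_i\}$ and $\nu_i$ by $\{s_i=0\}$, for every $i$.*

## 5 Cuts and passage times

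Let $S$ be a nonempty set of reservoirs that is connected by its own conduits, regardless of their direction. Let each conduit be shut or fully open, i.e., choose $z_a\in\{0,k_a\}$. The resulting net inflow to $S$,

$$g(t):=\sum_{i\in S}\big(e(t)+Nz\big)_i, \tag{9}$$

is called a *cut flow*. There are finitely many of them. For one reservoir with one turbine they are $e$ and $e-k$.

**Definition** Given $\omega\in\Omega$, a time $t$ is *regular* if every price is continuous at $t$, and every cut flow is either a.e. positive or a.e. negative on some neighbourhood of $t$.

For a cut flow $g$, a nonrandom time $r$ and a real $\mathcal F_r$-measurable variable $\ell$, the *passage set* is

$$Z(g,r,\ell):=\Big\{t>r:\int_r^tg(\tau)\,d\tau=\ell\Big\}. \tag{10}$$

**Condition (R)** For every passage set $Z$:

- (R1) almost surely, every time in $Z$ is regular;
- (R2) if $n>1$, then each martingale is a.s. continuous at every time in $Z$.

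The condition involves only the data. It allows price jumps, floods and sudden news. It asks only that they should not begin or end at the very moment when a cumulative net inflow reaches a level named in advance.

*Comment:* Let reservoir 2 feed reservoir 1 through a turbine of capacity $k_2>\operatorname{EssSup}e_2$. Let reservoir 1 have a turbine of capacity $k_1$ and a spillway larger than $\operatorname{EssSup}e_1+k_2$. With continuous prices, all times are regular if each of $e_1-k_1$, $e_1+e_2-k_1$ and $e_1+k_2-k_1$ keeps one strict sign. Condition (R) then holds in, for example, any Brownian filtration.

## 6 Marginal capacity values in terms of water prices

**Lemma 2 (The greatest gap between water prices)** *Assume (3) and (R). For either horizon, if $\psi$ and $\psi'$ are dual solutions, then*

$$m:=\max\{0,\ \psi_1-\psi_1',\ \dots,\ \psi_n-\psi_n'\}$$

*is a submartingale.*

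For the open horizon this gives uniqueness at once. For the cyclic horizon it shows only that $m$ is constant. Two notions serve to exclude a positive constant.

**Definition** For $n=1$, a *gap rule* is a flow $y_a=k_a1_{\{p_a\ge c\}}$, where $c$ is a number such that, for some $c'<c$, every price lies outside $(c',c)$ a.e. The rule is *feasible* if it is part of a feasible plan.

**Definition** The system is *flood-prone* if the following two conditions hold.

- Each reservoir $i$ has a spillway $b(i)\in\mathrm{Out}(i)$ with $p_{b(i)}=0$ and $k_{b(i)}>\operatorname{EssSup}e_i+\sum_{a\in\mathrm{In}(i)}k_a$.
- For some $\eta>0$ there is, with positive probability, a time interval longer than $\sum_iK_i/\eta$ on which $e_i\ge\eta+\sum_{a\in\mathrm{Out}(i)\setminus\{b(i)\}}k_a$ a.e., for all $i$.

**Theorem 3 (Efficiency rents of a cascade)** *Assume (3) and any one of the following:*

(a) *the horizon is open and (R) holds;*

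(b) *the horizon is cyclic, (R) holds, $n=1$, and no gap rule is feasible;*

(c) *the horizon is cyclic, (R) holds, and the system is flood-prone;*

(d) *the horizon is cyclic, $\Omega$ is one point, and every time in $(0,T)$ is regular.*

*Then the dual programme has a unique solution $\hat\psi$. The operating profit is Gateaux differentiable at $q$, jointly in all the resources, and*

$$\frac{\partial\Pi}{\partial K_i}=\operatorname{Var}^+(\hat\psi_i), \tag{11}$$

$$\frac{\partial\Pi}{\partial k_a}=E\int_I\big(p_a-\hat\psi_{\mathrm{up}(a)}+\hat\psi_{\mathrm{dn}(a)}\big)^+dt, \tag{12}$$

$$\nabla_e\Pi=\hat\psi. \tag{13}$$

*For the open horizon, also $\partial\Pi/\partial x_i=E\hat\psi_i(0)$.*

*Conversely, if the horizon is cyclic, $n=1$ and a gap rule is feasible, then $\Pi$ is not Gateaux differentiable in $e$.*

Theorem 9 of [8] is Case (d) with one reservoir and one conduit. As there, the price may differ at the two ends of the cycle, and differentiability is equivalent to the superdifferential being a single point. The direct stochastic counterpart of that theorem is the following.

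**Corollary 4 (A single plant with random inflow and price)** *Consider one reservoir with one turbine of capacity $k$, over either horizon. If the price has continuous paths and $0<\operatorname{EssInf}e\le\operatorname{EssSup}e<k$, then the water price is unique, and $\Pi$ is Gateaux differentiable with the derivatives (11)–(13).*

## 7 The case of noisy inflows: floods and price jumps

Under certainty, any irregular time can be made a passage time by the choice of $\ell$. With noisy inflows this is no longer possible.

**Proposition 5 (Noise makes passages regular)** *Condition (R) holds, for all capacities, under the following assumptions.*

1. *$e_i(t)=f_i(t,X_i(t))$, where $f_i$ is continuous and has a continuous, strictly positive partial derivative in its second argument.*

2. *$X$ is a continuous process in $\mathbb R^n$. For all $r<u$, the conditional law of $(X(t)-X(r))_{r\le t\le u}$ given $\mathcal F_r$ is a.s. absolutely continuous with respect to the law of a Brownian motion with a fixed nonsingular covariance matrix.*

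3. *There is a countable set $Q$ of nonrandom dates such that, for every predictable time $\tau$, each price and (if $n>1$) each martingale is a.s. continuous at $\tau$ on $\{\tau<\infty,\ \tau\notin Q\}$.*

By Girsanov's Theorem, Assumption 2 covers nondegenerate Ornstein-Uhlenbeck processes driven by an $(\mathcal F_t)$-Brownian motion. Assumption 3 says that jumps are either scheduled or totally inaccessible. It admits hourly price changes, scheduled forecasts, a terminal date and Poisson price spikes. The prices need not be independent of the inflows.

**Corollary 6 (Rents with floods and discontinuous prices)** *Assume (3) and the hypotheses of Proposition 5. For the open horizon, the water price is unique, and $\Pi$ is Gateaux differentiable with the derivatives (11)–(13). The same holds for the cyclic horizon if the system is flood-prone, or if $n=1$ and no gap rule is feasible.*

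This follows directly from Proposition 5 and Theorem 3.

*Comment:* A nondegenerate Ornstein-Uhlenbeck process stays above any level, for any given length of time, with positive probability. A system driven by it is therefore flood-prone if its spillways are large enough and, for large $X_i$, each $f_i$ exceeds the local turbine capacity by a fixed amount.

## 8 Conclusions

The definiteness of hydro rents survives both uncertainty and the linking of reservoirs, under the conditions of Theorem 3. The rent formulae of [8] keep their form once the rises of the water price are replaced by its expected upward drift. Noisy inflows even remove the need for continuous prices and for turbines that can pass every flood. The marginal values can then be equated to the marginal costs of investment, one capacity at a time.

For a stochastic cascade over the cyclic horizon that meets (R) but is not flood-prone, we have shown only that the greatest gap between two water prices is constant. Pumping, travel delays, variable heads and vanishing inflows are not covered.

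## A Proofs

The following standard facts are used. For the martingale theory see [6] and [15].

- **(F1)** An integrable adapted process on a set $D$ of times is a *quasimartingale* if $E\sum_l|E[\varphi(t_{l+1})-\varphi(t_l)\mid\mathcal F_{t_l}]|$ is bounded over the finite increasing sequences in any given bounded part of $D$. Along a countable subset of $D$, it a.s. has one-sided limits everywhere. A càdlàg quasimartingale is the sum of a local martingale and a predictable process of integrable variation on bounded intervals [16], [6].
- **(F2)** For a semimartingale $Y$, the process $Y^+-\int1_{\{Y(t-)>0\}}dY$ is nondecreasing (the Tanaka-Meyer Formula).
- **(F3)** A nonnegative càdlàg supermartingale a.s. stays at zero once it, or its left limit, has reached zero.
- **(F4)** Given a bounded measurable drift $\beta$ and an initial value in $[0,K]$, there is a unique Lipschitz path $\sigma$ in $[0,K]$ such that, a.e.: $\dot\sigma=\beta$ where $0<\sigma<K$; $\dot\sigma=0\le\beta$ where $\sigma=K$; and $\dot\sigma=0\ge\beta$ where $\sigma=0$. This *reflected path* depends measurably and nonanticipatively on $\beta$. It is continuous and nondecreasing in its initial value [11].

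Write $\|\rho\|:=\langle w|\rho|\rangle$, where $|\rho|$ is the sum of the absolute values of the components. Let $\mathcal H$ be the Hilbert space of processes with the inner product $\langle w\,\rho\cdot\rho'\rangle$.

### Duality

**Lemma 7** *Let $\varphi$ be a value process and $u$ a scalar trajectory. Let $\xi$ be a number, equal to $u(0)$ if the horizon is open. Then*

$$-\langle\varphi\dot u\rangle=E\int_I(u-\xi)\,d(\kappa-\nu). \tag{14}$$

**Proof.** Integration by parts gives

$$d\big((u-\xi)\varphi\big)=\varphi\dot u\,dt+(u-\xi)\,dM+(u-\xi)\,d(\kappa-\nu).$$

The local martingale $\int(u-\xi)\,dM$ is of class (D) on $I$ because the other three terms are. So it has mean zero. The increment of $(u-\xi)\varphi$ over $I$ also has mean zero, either by cyclicity or because $u(0)=\xi$ and $Ew(t)\to0$. ∎

By the Doob-Meyer Theorem, $w$ is itself a value process, with $\kappa=0$. Hence

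$$\langle w\dot u\rangle\ge0\quad\text{for every trajectory } u\ge0 \text{ (with } u(0)=0 \text{ if the horizon is open).} \tag{15}$$

Let $U$ be the set of trajectories with values in $[0,1]$ that start at $0$ if the horizon is open. For a process $\varphi$ with $|\varphi|\le cw$ a.e., put

$$V(\varphi):=\sup_{u\in U}\big(-\langle\varphi\dot u\rangle\big).$$

**Lemma 8** *$V(\varphi)$ is finite if and only if $\varphi$ equals a value process a.e. In that case $V(\pm\varphi)=\operatorname{Var}^\pm(\varphi)$.*

**Proof.** For a value process, (14) gives $V(\varphi)\le\operatorname{Var}^+(\varphi)$.

Conversely, let $V(\varphi)<\infty$. Let $D$ consist of the times $t$, positive if the horizon is open, at which $|\varphi(t)|\le cw(t)$ a.s. and

$$\lim_{h\downarrow0}\frac1h\int_t^{t+h}E|\varphi(\tau)-\varphi(t)|\,d\tau=0. \tag{16}$$

By Lebesgue's Differentiation Theorem for $L^1(P)$-valued functions, $D$ has full measure. In the cyclic case it is periodic.

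Take $t_0<\dots<t_L$ in $D$, with $t_L=t_0+T$ in the cyclic case, and take $\mathcal F_{t_l}$-measurable variables $\xi_l\in[0,1]$. Extend $H=\sum_{l<L}\xi_l1_{(t_l,t_{l+1}]}$ cyclically or by zero, according to the horizon. The moving average $u(t)=h^{-1}\int_{t-h}^tH$ belongs to $U$, and

$$-\langle\varphi\dot u\rangle=E\sum_l\frac{\xi_l}{h}\int_0^h\big(\varphi(t_{l+1}+\tau)-\varphi(t_l+\tau)\big)\,d\tau .$$

Letting $h\downarrow0$ gives

$$E\sum_l\xi_l\big(\varphi(t_{l+1})-\varphi(t_l)\big)\le V(\varphi). \tag{17}$$

Take for $\xi_l$ the indicator of the event that the $l$-th conditional increment is positive. Since $E|\varphi(t)|$ is bounded on $D$, it follows that $\varphi$ is a quasimartingale on $D$.

By (F1) and domination by $cw$, the variables $\varphi(t)$ converge in $L^1$ along every bounded decreasing sequence in $D$. If the sequence tends to a $t\in D$, then (16) identifies the limit as $\varphi(t)$. So the right limits of $\varphi$ along a countable dense subset of $D$ form an adapted càdlàg process that equals $\varphi(t)$ a.s. for each $t\in D$. Replace $\varphi$ by this process. It is dominated by $cw$, it is cyclic in the cyclic case, and it is a quasimartingale by right-continuity in $L^1$.

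By (F1), $\varphi$ has a decomposition (6) with $\kappa$ and $\nu$ integrable on bounded intervals. The local martingale $M$ is of class (D) on such intervals, so it is a martingale. Now (17) reads $E\int_{(t_0,t_L]}H\,d(\kappa-\nu)\le V(\varphi)$. The step processes $H$ approximate, in the mean with respect to $\kappa+\nu$, the indicator of a predictable set that carries $\kappa$ and is null for $\nu$. Hence $E\kappa(I)\le V(\varphi)$. Finally, $E\nu(I)$ is finite because $E\varphi(t)$ is bounded.

Thus $\varphi$ is a value process and $V(\varphi)=\operatorname{Var}^+(\varphi)$. The same equality then applies to $-\varphi$. ∎

**Lemma 9** *Assume (3). For every plan $(y,s)$, with imbalance $\rho=e+Ny-\dot s$, there is a feasible plan $(y',s')$ with $\|y'-y\|\le2^n\|\rho\|$.*

**Proof.** Proceed downstream, for $i=n,\dots,1$. When reservoir $i$ is reached, $y'_a$ is already defined for $a\in\mathrm{In}(i)$. Put

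$$F:=e_i+\sum_{a\in\mathrm{In}(i)}y'_a,\qquad Y:=\sum_{a\in\mathrm{Out}(i)}y_a,\qquad\tilde\rho:=F-Y-\dot s_i .$$

By (3), both $F$ and $Y$ lie between $0$ and $\bar k:=\sum_{a\in\mathrm{Out}(i)}k_a$.

Let $s'_i$ be the path with drift $F-Y$ reflected in $[0,K_i]$. For the open horizon, start it at $x_i$. For the cyclic horizon, use the construction of Loynes [12]: start it at $0$ at time $-lT$, and let $l\to\infty$. By (F4) these paths increase to a reflected path, which is adapted and cyclic.

Put $Y':=F-\dot s'_i$. Then, a.e., $Y'=Y$ where $0<s_i'<K_i$; $Y'=F\ge Y$ where $s'_i=K_i$; and $Y'=F\le Y$ where $s'_i=0$. In particular $0\le Y'\le\bar k$.

The difference $\delta=s'_i-s_i$ satisfies $\dot\delta=\tilde\rho-(Y'-Y)$. Almost everywhere, $Y'\ge Y$ where $\delta>0$, $Y'\le Y$ where $\delta<0$, and $\dot\delta=0$ where $\delta=0$. In all three cases

$$\frac{d|\delta|}{dt}\le|\tilde\rho|-|Y'-Y| .$$

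So $\|Y'-Y\|\le\|\tilde\rho\|$ by (15).

Share out a decrease of $Y$ among the outlets in proportion to $y_a$, and an increase in proportion to $k_a-y_a$. This defines flows $y'_a\in[0,k_a]$ for $a\in\mathrm{Out}(i)$ that sum to $Y'$, and

$$D_i:=\sum_{a\in\mathrm{Out}(i)}\|y'_a-y_a\|=\|Y'-Y\|\le\|\rho_i\|+\sum_{j>i}D_j .$$

By induction, $\sum_iD_i\le2^n\|\rho\|$. ∎

**Proof of Proposition 1 (Solubility and optimality conditions).** For a feasible plan and a water price, $p\cdot y=\pi\cdot y+\psi\cdot(e-\dot s)$. So, by (14),

$$J(\psi;q)-\langle p\cdot y\rangle=\sum_a\langle k_a\pi_a^+-y_a\pi_a\rangle+\sum_iE\int_I(K_i-s_i)\,d\kappa_i+\sum_iE\int_Is_i\,d\nu_i. \tag{18}$$

Every term on the right is nonnegative. All of them vanish exactly when Conditions 2a and 2b hold on $I$, and in the cyclic case these conditions then hold on $\mathbb R$. So Part 2 follows from Part 1.

The set of feasible plans is nonempty, by Lemma 9 applied to $y=0$, $s=x$. It is convex and bounded in $\mathcal H$. It is also closed, because feasible stocks have a common Lipschitz constant, so their a.e. convergence implies a.s. locally uniform convergence. The set is therefore weakly compact, and (5) has a solution.

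By Lemma 9 and (2), every plan satisfies

$$\langle p\cdot y\rangle-\Pi(q)\le2^n\|\dot s-Ny-e\| .$$

Thus the pairs $\big(\dot s-Ny-e,\ \langle p\cdot y\rangle-\Pi(q)\big)$ form a convex set that misses the open convex cone $\{(\rho,v):v>2^n\|\rho\|\}$ in $L^1(w\,dt\otimes P)^n\times\mathbb R$. Separating the two sets gives a process $\psi$, with $|\psi_i|\le2^nw$ a.e., such that $\langle p\cdot y\rangle-\Pi(q)\le\langle\psi\cdot(\dot s-Ny-e)\rangle$. Equivalently,

$$\langle\pi\cdot y\rangle-\langle\psi\cdot\dot s\rangle+\langle\psi\cdot e\rangle\le\Pi(q)\quad\text{for every plan.}$$

Take $y_a=k_a1_{\{\pi_a>0\}}$ and $s_i=x_i+(K_i-x_i)u_i-x_iu'_i$, with arbitrary $u_i,u'_i\in U$. Then

$$\sum_i\big[(K_i-x_i)V(\psi_i)+x_iV(-\psi_i)\big]+\sum_ak_a\langle\pi_a^+\rangle+\langle\psi\cdot e\rangle\le\Pi(q).$$

Since $V\ge0$, each $V(\pm\psi_i)$ is finite. By Lemma 8, $\psi$ equals a water price a.e., and $J(\psi;q)\le\Pi(q)$. Equality follows from (18). ∎

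### The maximum principle

From here on, fix an optimal plan $(y,s)$. By Proposition 1 it meets Conditions 2a and 2b together with *every* dual solution. Write $s_S=\sum_{i\in S}s_i$, $K_S=\sum_{i\in S}K_i$ and $\Delta\psi(t)=\psi(t)-\psi(t-)$.

**Lemma 10** *Let $\psi$ be a dual solution. Almost surely, the following holds at every regular time $t$. If $\max_i\Delta\psi_i(t)>0$, the reservoirs attaining this maximum are not all full. If $\min_i\Delta\psi_i(t)<0$, those attaining this minimum are not all empty. In particular, $\Delta\psi(t)=0$ if the martingale parts of $\psi$ are continuous at $t$.*

**Proof.** Let $S$ be a connected component of the set of reservoirs attaining a positive maximum. Since prices are continuous at $t$, the margin of a conduit leaving $S$ drops at $t$, and the margin of a conduit entering $S$ rises.

If $a$ leaves $S$, then $\pi_a(t-)>0$ or $\pi_a(t)<0$. In the first case $y_a=k_a$ just before $t$, and we put $z_a=k_a$. Otherwise $y_a=0$ just after $t$, and we put $z_a=0$. Either way, $y_a\ge z_a$ a.e. just before $t$ and $y_a\le z_a$ a.e. just after $t$.

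If $a$ enters $S$, then $\pi_a(t-)<0$ or $\pi_a(t)>0$. Put $z_a=0$ in the first case and $z_a=k_a$ otherwise. Then $y_a\le z_a$ just before $t$ and $y_a\ge z_a$ just after.

So the cut flow $g$ defined by $S$ and $z$ satisfies

$$\dot s_S\le g\ \text{ a.e. just before } t,\qquad\dot s_S\ge g\ \text{ a.e. just after } t .$$

If $g<0$ near $t$, then $s_S$ is strictly decreasing just before $t$. If $g>0$ near $t$, it is strictly increasing just after $t$. In both cases $s_S(t)<K_S$.

For a negative minimum, the two displayed inequalities are reversed, and they give $s_S(t)>0$.

Finally, suppose the martingale parts are continuous at $t$. By Condition 2b, every reservoir with $\Delta\psi_i(t)>0$ is then full, and every one with $\Delta\psi_i(t)<0$ is empty. So there are none of either kind. ∎

The integral of a cut flow is strictly monotone near a regular time. If all points of a passage set are isolated, as they are under (R1), then each of them is one of the times

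$$\tau_v:=\inf\Big\{t\ge v:\int_r^tg=\ell\Big\},\qquad v>r\text{ rational.} \tag{19}$$

These times are predictable, since they are the first entry times of closed predictable sets.

**Lemma 11** *Assume (R), and let $\psi$ be a dual solution. For each passage set $Z$, a.s. $\kappa_i(Z)=\nu_i(Z)=0$ for all $i$.*

**Proof.** By (19), it suffices to exclude atoms at each $\tau=\tau_v$.

If $n>1$, then $\Delta\psi(\tau)=0$ by (R2) and Lemma 10. So $\kappa_i\{\tau\}=\nu_i\{\tau\}$, and both vanish by mutual singularity.

If $n=1$, the Predictable Stopping Theorem gives

$$E[\Delta\psi(\tau)\mid\mathcal F_{\tau-}]=\kappa\{\tau\}-\nu\{\tau\}\quad\text{on }\{\tau<\infty\}.$$

The event $\{\tau<\infty,\ s(\tau)=K\}$ belongs to $\mathcal F_{\tau-}$, as $s$ is continuous. On this event $\nu\{\tau\}=0$ by Condition 2b, and $\Delta\psi(\tau)\le0$ by Lemma 10. Hence $\kappa\{\tau\}=0$ there. Off the event, $\kappa$ has no atom at $\tau$ by Condition 2b. The argument for $\nu$ is symmetric. ∎

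Now let $\psi$ and $\psi'$ be two dual solutions, with margins $\pi$ and $\pi'$. Put $d_i:=\psi_i-\psi'_i$, so that $d_0=0$.

**Lemma 12** *Almost surely, the following holds for every time $t$ and every $c\ne0$. If the set $\{i:d_i(t-)=c\}$ is nonempty and each of its members is full or empty at $t$, then $t$ lies in one of the countably many passage sets*

$$Z\big(g,\ r,\ K_{S'}-s_S(r)\big),\qquad S'\subseteq S\subseteq\{1,\dots,n\},\quad r\text{ rational,} \tag{20}$$

*where $g$ is a cut flow. The time $r$ can be taken arbitrarily close to $t$.*

**Proof.** Let $S$ be a connected component of that set. If a conduit $a$ has exactly one end in $S$, then $d(t-)$ differs at its two ends, so $\pi_a(t-)\ne\pi'_a(t-)$. One of these limits is nonzero. By Condition 2a, $y_a$ equals a constant $z_a\in\{0,k_a\}$ a.e. just before $t$.

Hence $s_S(t)=s_S(r)+\int_r^tg$ for a cut flow $g$ and all $r<t$ close enough to $t$. And $s_S(t)=K_{S'}$, where $S'$ consists of the full members of $S$. ∎

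**Proof of Lemma 2 (The greatest gap between water prices).** When $m(t-)>0$, let $S(t)=\{i:d_i(t-)=m(t-)\}$. Let $\Lambda$ be the predictable set on which $m(t-)>0$ and every member of $S(t)$ is full or empty at $t$. By Lemmas 12 and 11,

$$\text{a.s., none of the measures }\kappa_i,\nu_i,\kappa'_i,\nu'_i\text{ charges }\Lambda. \tag{21}$$

Select an index at each $(t,\omega)$ as follows. If $m(t-)=0$, select $0$. On $\Lambda$, select the least member of $S(t)$. Otherwise select the least $i\in S(t)$ with $0<s_i(t)<K_i$. The sets $\Gamma_i$ on which $i$ is selected form a predictable partition, and $m(t-)=d_i(t-)$ on $\Gamma_i$. As a maximum of semimartingales, $m$ is a semimartingale, and

$$dm=\sum_{i=0}^n1_{\Gamma_i}\,d(d_i)+\sum_{i=0}^n1_{\Gamma_i}\,d(m-d_i). \tag{22}$$

By Condition 2b and (21), the finite-variation part of $d_i$ does not charge $\Gamma_i$. So the first sum in (22) defines a local martingale.

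The semimartingale $Y=m-d_i$ is nonnegative, so $\int1_{\{Y(t-)=0\}}dY$ is nondecreasing by (F2). Since $\Gamma_i\subseteq\{Y(t-)=0\}$, the second sum in (22) defines a nondecreasing process.

Finally, $m$ is dominated by a multiple of $w$, so it is of class (D). Localization and uniform integrability now show that it is a submartingale. ∎

### Uniqueness and differentiability

For the cyclic horizon we use the following fact:

$$\text{a bounded, cyclic, càdlàg submartingale is a nonrandom constant.} \tag{23}$$

Indeed, such a process $Y$ has a periodic mean, so it is a martingale. Then $E(Y(t+T)-Y(t))^2=EY(t+T)^2-EY(t)^2=0$. So $Y$ is constant in time and invariant under $\theta$, and ergodicity applies.

**Proof of Theorem 3 (Efficiency rents of a cascade).** Uniqueness is proved first. Since $\psi$ and $\psi'$ can be interchanged, it suffices to show that $m=0$.

*Case (a).* By Lemma 2, $0\le Em(t)\le Em(u)$ for $t\le u$. The last term is at most a multiple of $Ew(u)$, which tends to zero.

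*Case (b).* By Lemma 2 and (23), $m$ is a constant. Suppose it is positive. Then $\Lambda$ is the whole set on which the reservoir is full or empty. By (21) and Condition 2b, both $\psi$ and $\psi'$ are martingales. By (23) they are constants, $c$ and $c'$, with $c>c'$.

Condition 2a gives $y_a=k_a$ a.e. where $p_a>c'$, and $y_a=0$ a.e. where $p_a<c$. So $p_a\notin(c',c)$ a.e., and $y$ is a feasible gap rule. This contradicts the assumption.

*Case (c).* Again $m$ is a constant. We show that every dual solution $\psi$ vanishes towards the end of a long flood, which forces $m=0$.

First, $\psi_i\ge0$, by induction on $i$. Suppose this holds for the lower nodes. Where $\psi_i<0$, the spillway $b(i)$ has a positive margin and is fully open, so $\dot s_i\le-\epsilon$ a.e. there, for a constant $\epsilon>0$. Hence $\psi_i(t-)<0$ implies $s_i(t)<K_i$, and $\kappa_i$ does not charge $\{\psi_i(t-)<0\}$. By (F2) applied to $-\psi_i$, the negative part $\psi_i^-$ is a submartingale. It is constant by (23). The constant is zero, since $s_i$ cannot fall at the rate $\epsilon$ for ever.

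Next, take rationals $r$ and $\epsilon>0$. Start $\psi_i$ at time $r$ and stop it when $s_i\ge K_i-\epsilon$ for the first time. By Condition 2b this is a nonnegative supermartingale. So (F3) gives, a.s., for all $v\le t$:

$$\text{if } s_i<K_i \text{ on }[v,t],\text{ and }\psi_i(v)=0\text{ or }\psi_i(v-)=0,\text{ then }\psi_i(t)=0. \tag{24}$$

(By continuity, $s_i<K_i-\epsilon$ on $[r,t]$ for some rationals $r<v$ and $\epsilon>0$.)

Now fix a path with a flood interval $(u_0,u)$ as in the definition. Put $u_i=u_{i-1}+K_i/\eta$, so that $u_n<u$. We show by induction that $\psi_i=0$ on $(u_i,u)$.

The prices at all lower nodes vanish on $(u_{i-1},u)$. Wherever $\psi_i>0$ in this interval, the spillway is shut, and so $\dot s_i\ge\eta$ a.e. Suppose that $\psi_i(t)>0$ for some $t\in(u_i,u)$. Then $\psi_i$ has a zero in $(u_{i-1},t]$, because $s_i$ cannot rise by more than $K_i$. Let $v$ be the supremum of these zeros, so that $\psi_i(v)=0$ or $\psi_i(v-)=0$. By right-continuity, $\psi_i>0$ on $(v,t')$ for some $t'\in(t,u)$. So $s_i$ increases strictly on $[v,t']$, and $s_i<K_i$ on $[v,t]$. This contradicts (24).

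Thus $\psi=\psi'=0$ on $(u_n,u)$ with positive probability, and the constant $m$ is zero.

*Case (d).* Here martingales are constant, so $\psi$ and $\psi'$ are continuous on $(0,T)$ by Lemma 10. By connectedness, each cut flow has one strict sign a.e. on $(0,T)$. A passage set with $r\in(0,T)$ therefore meets $(0,T)$ in at most one point.

Let $t\in(0,T)$ and $d_i(t)\ne0$. By Lemma 12, either $t$ belongs to a fixed countable set, or $d_i(t)=d_j(t)$ for some $j$ with $0<s_j(t)<K_j$. By Condition 2b, $d_j$ is constant on each component of the open set $\{0<s_j<K_j\}$, so it takes countably many values there. Hence $d_i$ has a countable range on $(0,T)$. Being continuous, it is constant there.

Suppose $d\ne0$, and let $S$ be a connected component of $\{i:d_i=c\}$ for a value $c\ne0$. For a conduit $a$ with exactly one end in $S$, the difference $\pi_a-\pi'_a$ is a nonzero constant. So the open sets $\{\max(\pi_a,\pi'_a)>0\}$ and $\{\min(\pi_a,\pi'_a)<0\}$ cover $(0,T)$. They are disjoint, because $y_a=k_a$ a.e. on the first and $y_a=0$ a.e. on the second. One of them is therefore all of $(0,T)$.

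It follows that $\dot s_S$ equals a single cut flow a.e. on $(0,T)$. Then $s_S$ is strictly monotone over the cycle, which contradicts its periodicity.

*Differentiability.* Fix a direction $h$ in the resource space, and let $q^l=q+\epsilon_lh$ with $\epsilon_l\downarrow0$. For large $l$ the bundle $q^l$ is admissible. By Proposition 1 it has a dual solution $\psi^l$ with $|\psi^l_i|\le2^nw$. (Condition (R) is not needed at $q^l$.) By the linearity of $J$ in the resources,

$$J(\psi^l;h)\le\frac{\Pi(q^l)-\Pi(q)}{\epsilon_l}\le J(\hat\psi;h). \tag{25}$$

Also $J(\psi^l;q^l)\le J(\hat\psi;q^l)\to\Pi(q)$. The coefficients of $\operatorname{Var}^\pm(\psi^l_i)$ in $J(\psi^l;q^l)$ stay away from zero and the other terms are bounded, so these variations are bounded. Hence $J(\psi^l;h)$ is bounded, and $J(\psi^l;q)\to\Pi(q)$.

The sequence $\psi^l/w$ is bounded in $\mathcal H$. For the weak topology, the terms $V(\pm\psi_i)$ and $\langle\pi_a^+\rangle$ are lower semicontinuous functions of $\psi/w$, being suprema of continuous affine functions. The term $\langle\psi\cdot e\rangle$ is continuous. By Lemma 8, every weak limit point therefore gives a dual solution. By uniqueness, $\psi^l/w\to\hat\psi/w$ weakly.

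The lower semicontinuous terms have positive coefficients in $J(\cdot\,;q)$, and $J(\psi^l;q)\to J(\hat\psi;q)$. So each of these terms converges separately to its value at $\hat\psi$. Hence $J(\psi^l;h)\to J(\hat\psi;h)$.

By (25), the directional derivative of $\Pi$ is $J(\hat\psi;h)$, which is linear and continuous in $h$. Reading off its coefficients in (8) gives (11)–(13). For the open horizon it also gives $\partial\Pi/\partial x_i=\operatorname{Var}^-(\hat\psi_i)-\operatorname{Var}^+(\hat\psi_i)=E\hat\psi_i(0)$.

*The converse.* If a gap rule is feasible, then each of the constants $c$ and $c'$ meets Conditions 2a and 2b together with it. So both are dual solutions. Every dual solution is a supergradient of $\Pi$ in $e$, because $\Pi\le J(\psi;\cdot)$ with equality at $q$. Two distinct supergradients rule out differentiability. ∎

**Proof of Corollary 4 (A single plant with random inflow and price).** The cut flows are $e>0$ and $e-k<0$, and the price is continuous. So every time is regular, and (R) holds because $n=1$. This settles the open horizon.

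For the cyclic horizon, a continuous price path that avoids $(c',c)$ for a.e. $t$ stays on one side of that interval. Along such a path, a gap rule has $y\equiv0$ or $y\equiv k$, and the stock is unbounded. So no gap rule is feasible, and Case (b) applies. ∎

**Proof of Proposition 5 (Noise makes passages regular).** Fix a cut flow $g$ and times $r<r'<u$. For a path of $X$ on $[r,u]$, let $C$ be the set of times in $[r',u]$ that belong to $Q$ or at which some cut flow vanishes. Given a number $\ell$, call the path *bad* if $\int_r^tg=\ell$ for some $t\in C$. The bad pairs of a path and a number form a countable union of closed sets, and hence a Borel set.

First let $X$ be the Brownian motion of Assumption 2, started at an arbitrary point at time $r$. At a fixed time $t>r$, each cut flow is strictly increasing in some coordinate of $X(t)$, so it vanishes with probability zero. By Fubini's Theorem, $C$ is a.s. Lebesgue-null. Then so is its Lipschitz image

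$$C^*:=\Big\{\ell-\int_{r'}^tg:\ t\in C\Big\}.$$

The path is bad exactly when $\int_r^{r'}g\in C^*$.

Take a smooth, nonzero function $h\ge0$ supported in $(r,r')$, and add $\lambda h$ to every coordinate of $X$. This leaves $C$ and $C^*$ unchanged. It makes $\int_r^{r'}g$ a continuously differentiable function of $\lambda$ with a positive derivative. So, for almost every path, the set of $\lambda$ for which the shifted path is bad is Lebesgue-null. By Fubini's Theorem there is a $\lambda$ for which the shifted path is a.s. not bad. By the Cameron-Martin Theorem its law is equivalent to that of $X$. So $X$ is a.s. not bad.

Return to the given process $X$, and let $\ell$ be $\mathcal F_r$-measurable. Conditionally on $\mathcal F_r$, both $X(r)$ and $\ell$ are constants. By Assumption 2, the path is a.s. not bad. Let $r'\downarrow r$ and $u\uparrow\infty$ along sequences. Almost surely, then, $Z(g,r,\ell)$ contains no date of $Q$ and no zero of any cut flow.

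The cut flows are continuous, so each has a strict sign near every point of $Z(g,r,\ell)$. These points are therefore isolated, and they are exhausted by the predictable times (19). By Assumption 3, each price and (if $n>1$) each martingale is a.s. continuous at all of them. This gives (R1) and (R2). ∎
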